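# An Exact Characterization of QPBO-Stable Labelings in Binary MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

*The QPBOI method improves a labeling of a binary pairwise MRF by fixing some nodes and applying roof duality to the others. Its local minima, called stable labelings, were shown by Rother et al. to be global minima in two special cases. We characterize them for all binary pairwise energies: a labeling is stable if and only if it globally minimizes the energy obtained by doubling the interactions that are repulsive at that labeling. From this we determine exactly which patterns of attractive, repulsive and hard edges force stable labelings to be optimal.*

*For Ising energies with non-negative terms, stable labelings are within a factor 3 of the optimum, and within a factor 2 if there are no unary terms. Both factors are attained. Given the recently announced constant-factor hardness of Min-UnCut, no polynomial-time method with the autarky property can replace roof duality and lower the factor 3, unless NP = co-NP. Finally, testing stability is co-NP complete under many-one reductions, even for Ising grids without unary terms, whose global minimum is computable in polynomial time.*

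## 1. Introduction

Many algorithms for Markov random fields (MRFs) improve a labeling by repeatedly solving a restricted problem. When this problem is not submodular, it is commonly solved only in part, using roof duality [8]. To understand such algorithms one needs to know at which labelings they stop.

**Binary MRFs** We study energies

$$E(\mathbf x)=\theta_{\rm const}+\sum_{p\in\mathcal V}\theta_p(x_p)+\sum_{(p,q)\in\mathcal E}\theta_{pq}(x_p,x_q),\tag{1}$$

where $(\mathcal V,\mathcal E)$ is a simple graph, $x_p\in\{0,1\}$, and all costs are finite. The roof duality algorithm, known as QPBO [2], assigns optimal labels to some of the nodes. Rother, Kolmogorov, Lempitsky and Szummer [18] turned it into a local search method, QPBOI. One operation fixes a set of nodes to their current labels, runs QPBO on the rest, and adopts the labels found. A labeling that no operation changes is *stable*.

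By [18, Theorem 4], a labeling $\mathbf x$ is stable if and only if it is optimal, provided that one of the following holds:

- There is no *frustrated* cycle, i.e. no cycle with an odd number of non-submodular terms.
- The constant is zero, unary terms are non-negative, pairwise terms take values in $\{0,C\}$, and $E(\mathbf x)<C$.

The same paper shows that testing stability is co-NP complete under Turing reductions [18, Theorem 5]. We know of no later improvement of either result.

**Our contributions** Our main result (Theorem 2) needs no assumption on energy (1). It says that $\mathbf x$ is stable exactly when it is a global minimum of an explicit energy $E_{\mathbf x}$ on the same graph. The proof also applies to higher-order and multi-label energies that come with a $k$-submodular relaxation.

Second, we replace the two conditions above by one forbidden type of cycle. The new condition contains both, and is necessary and sufficient among conditions on the signs and hardness of edges (Theorem 4).

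Third, we bound the energy of stable labelings that are not optimal. For Ising energies with non-negative terms the worst ratio to the optimum is exactly 3, or exactly 2 without unary terms (Theorem 6). Any polynomial-time autarky method whose ratio is a constant below 3 would give short certificates for constant-factor lower bounds on Min-UnCut (Theorem 8). By [9] and the recent preprint [17], this would imply NP = co-NP.

Last, we prove co-NP completeness under many-one reductions, for a class of grid energies that can be minimized in polynomial time (Theorem 9).

**Related work** The closest idea is due to Lang et al. [12]. They show that local minima of $\alpha$-expansion for Potts models are global minima of a reweighted energy, in the spirit of certified algorithms [14]. Theorem 2 is an equivalence of this kind for a different class of moves and arbitrary pairwise terms. Upper bounds that touch the energy at the current labeling also appear in [6]; those are submodular, whereas $E_{\mathbf x}$ need not be. We rely on Kolmogorov's description of roof duality by bisubmodular functions [11], extended to several labels in [7]. Without hard edges, our cycle condition is Davis's condition for clusterability of a signed graph [4]. A general treatment of partial optimality methods is given in [19].

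## 2. Roof Duality and Stability

### 2.1. The Relaxation

A *partial labeling* is a vector $\mathbf m\in\{0,1,\varnothing\}^{\mathcal V}$, where $\varnothing$ stands for "unlabeled". Labelings are complete unless called partial. We write ${\rm FUSE}(\mathbf x,\mathbf m)$ for the result of overwriting $\mathbf x$ with $\mathbf m$ wherever $m_p\ne\varnothing$.

Extend the terms of (1) as follows. If exactly one argument of a term is $\varnothing$, average over its two values. In addition, set

$$\theta_{pq}(\varnothing,\varnothing)=\tfrac12\min\{\theta_{pq}(0,0)+\theta_{pq}(1,1),\ \theta_{pq}(0,1)+\theta_{pq}(1,0)\}.$$

The sum of the extended terms is the roof duality relaxation $\hat E$. It equals $E$ on complete labelings.

We use two componentwise operations. The meet $a\sqcap b$ is $a$ if $a=b$, and $\varnothing$ otherwise. The join satisfies $a\sqcup a=a\sqcup\varnothing=\varnothing\sqcup a=a$, and the join of two different labels is $\varnothing$.

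### 2.2. Properties of QPBO

The following facts are known [8, 11].

**[P1]** (Bisubmodularity) $\hat E(\mathbf m\sqcap\mathbf n)+\hat E(\mathbf m\sqcup\mathbf n)\le\hat E(\mathbf m)+\hat E(\mathbf n)$.

**[P2]** (Autarky) If $\mathbf m$ minimizes $\hat E$, then $E({\rm FUSE}(\mathbf y,\mathbf m))\le E(\mathbf y)$ for every labeling $\mathbf y$.

By [P1], the meet of all minimizers of $\hat E$ is a minimizer. We call it the *least minimizer* and denote it by ${\rm QPBO}(E)$.

This is the strongly persistent solution used in [18], which consists of the labels shared by all minimum cuts. Indeed, a cut of the QPBO network is a pair of labelings $(\mathbf u,\mathbf v)$ and yields the partial labeling $\mathbf u\sqcap\mathbf v$. Its cost averages each unary or submodular term over $\mathbf u$ and $\mathbf v$, and each other term over $(u_p,v_q)$ and $(v_p,u_q)$ [11]. Term by term, this cost is at least $\hat E(\mathbf u\sqcap\mathbf v)$, with equality when $\mathbf u\le\mathbf v$. So minimum cuts yield precisely the minimizers of $\hat E$.

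**Fixing nodes** For $\mathcal S\subseteq\mathcal V$, let $E[\mathcal S\leftarrow\mathbf x]$ be the energy obtained by substituting $x_p$ at all $p\in\mathcal S$, keeping constant terms. We regard its partial labelings as equal to $\mathbf x$ on $\mathcal S$. Its relaxation is the corresponding restriction of $\hat E$.

**Definition 1** ([18]). *The QPBOI operation with set $\mathcal S$ maps $\mathbf x$ to ${\rm FUSE}(\mathbf x,{\rm QPBO}(E[\mathcal S\leftarrow\mathbf x]))$. Labeling $\mathbf x$ is* stable *if every such operation maps it to itself.*

## 3. Local Minima of QPBOI

### 3.1. The Characterization

For labelings $\mathbf x,\mathbf y$ define

$$\delta_{pq}(\mathbf x,\mathbf y)=\theta_{pq}(x_p,x_q)+\theta_{pq}(y_p,y_q)-\theta_{pq}(x_p,y_q)-\theta_{pq}(y_p,x_q),$$

$$E_{\mathbf x}(\mathbf y)=E(\mathbf y)+\sum_{(p,q)\in\mathcal E}\max\{0,\delta_{pq}(\mathbf x,\mathbf y)\}.\tag{2}$$

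The quantity $\delta_{pq}$ vanishes unless the labelings differ at both $p$ and $q$. Thus $E_{\mathbf x}\ge E$, with equality at $\mathbf x$.

To interpret (2), rename the labels at each node so that $\mathbf x=\mathbf 0$, and write

$$E(\mathbf y)=E(\mathbf 0)+\sum_p a_py_p+\sum_{(p,q)}b_{pq}y_py_q.\tag{3}$$

Call an edge *attractive* at $\mathbf x$ if $b_{pq}<0$, and *repulsive* if $b_{pq}>0$. Then $E_{\mathbf x}$ is (3) with all repulsive coefficients doubled.

**Theorem 2.** *Let $E$ be any energy of the form (1), and let $\mathbf x$ be any labeling.*

*(a) $\mathbf x$ is stable if and only if it is a global minimum of $E_{\mathbf x}$.*

*(b) For every labeling $\mathbf y$, the operation with $\mathcal S=\{p\mid x_p=y_p\}$ maps $\mathbf x$ to a labeling $\mathbf z$ with $E(\mathbf z)\le E_{\mathbf x}(\mathbf z)\le E_{\mathbf x}(\mathbf y)$.*

The proof is in Appendix A. It uses only [P1] and the identity

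$$E_{\mathbf x}(\mathbf y)=E(\mathbf x)+2\big[E(\mathbf y)-\hat E(\mathbf x\sqcap\mathbf y)\big].\tag{4}$$

**Higher orders and more labels** Let $E$ be any function on $\{1,\dots,k\}^{\mathcal V}$ with a real-valued extension $\hat E$ to partial labelings that satisfies [P1]. Such an extension is called a $k$-submodular relaxation [7], and for $k=2$ one always exists [11]. Define operations using least minimizers of restrictions of $\hat E$, and define $E_{\mathbf x}$ by (4). Theorem 2 then remains true, and Appendix A proves it in this generality.

### 3.2. When Stable Labelings Are Optimal

The two conditions of [18] concern the signs of interactions and the presence of hard constraints. We record this information in a pattern. Edges with $b_{pq}=0$ can be absorbed into unary terms and are omitted.

**Definition 3.** *A* pattern *is a simple graph whose edges are marked attractive or repulsive, with some repulsive edges also marked hard. A pair $(E,\mathbf x)$* fits *the pattern if its attractive and repulsive edges are as marked, and $E(\mathbf y)>E(\mathbf x)$ whenever $\mathbf y$ differs from $\mathbf x$ at both ends of a hard edge. A* trap *is a cycle with exactly one repulsive edge, such that no hard edge has both ends on the cycle.*

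**Theorem 4.** *For every pattern the following are equivalent:*

*(i) The pattern has no trap.*

*(ii) For every $(E,\mathbf x)$ that fits it, some single operation maps $\mathbf x$ to a global minimum of $E$.*

*(iii) For every $(E,\mathbf x)$ that fits it, $\mathbf x$ is stable if and only if it is a global minimum of $E$.*

See Appendix B for the proof. In particular, the two cases of [18] can be mixed in one energy.

**Corollary 5.** *Suppose that all terms of $E$, including the constant, are non-negative, that $E(\mathbf x)<C$, and that every pairwise term on a frustrated cycle takes values in $\{0,C\}$. Then $\mathbf x$ is stable if and only if it is a global minimum.*

*Proof.* A repulsive edge with values in $\{0,C\}$ has $\theta_{pq}(x_p,x_q)=0$, and hence $\theta_{pq}(1-x_p,1-x_q)=C$. Mark all such edges hard. On a cycle of the pattern, renaming labels preserves the parity of the number of non-submodular terms. A trap would therefore be frustrated, so its repulsive edge would be hard, a contradiction. □

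The second case of [18, Theorem 4] is immediate from the corollary. The first follows by adding constants to the terms and taking $C$ large. Theorem 4 also allows frustrated cycles without hard constraints, such as a cycle with three repulsive edges.

### 3.3. The Energy of Stable Labelings

We call $E$ an *Ising energy* if all its terms, including the constant, are non-negative and $\theta_{pq}(i,j)=\theta_{pq}(1-i,1-j)$. Interactions may have either sign. Every energy (1) can be written in this form up to an additive constant. An Ising energy has *zero field* if it has no unary terms.

**Theorem 6.** *For an Ising energy and any starting labeling, some single operation produces a labeling of energy at most $3\min E$. With zero field, the bound is $2\min E$. In particular, stable labelings satisfy these bounds. Both factors are attained by stable labelings.*

The proof is in Appendix C. The theorem does not give an efficient way to choose the operation.

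**Fusion moves** Now let (1) have an arbitrary finite label set. A QPBO fusion move [13] takes a proposal $\mathbf y$ and applies QPBO to the binary problem of choosing between $x_p$ and $y_p$ wherever they differ. Unlabeled nodes keep $x_p$. Formula (2) still makes sense.

**Corollary 7.** *A labeling $\mathbf x$ is unchanged by all QPBO fusion moves if and only if it minimizes (2). If the constant and unary terms are non-negative and each $\theta_{pq}$ is a metric, every such labeling satisfies $E(\mathbf x)\le3\min E$.*

*Proof.* Apply Theorem 2 to the binary problem. By (b), fusion with $\mathbf y$ gives energy at most $E_{\mathbf x}(\mathbf y)$. By (a), if the fusion changes $\mathbf x$, then some mixture $\mathbf z$ of the two labelings has $E_{\mathbf x}(\mathbf z)<E(\mathbf x)$. This proves the equivalence. For a metric,

$$\theta_{pq}(x_p,x_q)\le\theta_{pq}(x_p,y_q)+\theta_{pq}(y_p,y_q)+\theta_{pq}(y_p,x_q).$$

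So $\delta_{pq}(\mathbf x,\mathbf y)\le2\theta_{pq}(y_p,y_q)$, and $E_{\mathbf x}\le3E$. □

The factor is independent of the metrics. For the smaller class of expansion moves, the bound of [3] grows with the ratio of the largest to the smallest non-zero distance.

### 3.4. Replacing QPBO by a Stronger Method

QPBOI never increases the energy because of [P2]. One could therefore substitute any method with this property, for instance one that certifies autarkies by tighter linear or semidefinite relaxations.

An *autarky method* $M$ is a deterministic polynomial-time algorithm that maps each rational energy (1) to a partial labeling with $E({\rm FUSE}(\mathbf y,M(E)))\le E(\mathbf y)$ for all $\mathbf y$. Using $M$ in Definition 1 defines *$M$-stable* labelings.

For a graph with non-negative rational edge weights, let $\tau$ be the least weight of edges left uncut by a bipartition (the Min-UnCut value). The problem $\text{Gap-UnCut}_K$ is to distinguish $\tau\le t$ from $\tau>Kt$, given the graph and $t\ge0$.

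**Theorem 8.** *Let $\varepsilon\in(0,2]$ be rational. Suppose that an autarky method $M$ satisfies $E(\mathbf x)\le(3-\varepsilon)\min E$ for all rational Ising energies $E$ and all $M$-stable $\mathbf x$. Then $\text{Gap-UnCut}_K$ is in co-NP for $K=288/\varepsilon^2$. That is, a polynomial-time verifier accepts some polynomial-size certificate when $\tau>Kt$, and none when $\tau\le t$.*

The proof, in Appendix D, uses no complexity assumption.

Khot et al. [9] showed that the Unique Games Conjecture makes $\text{Gap-UnCut}_K$ NP-hard under many-one reductions for every constant $K$. A proof of the conjecture is given in the recent preprint [17]; see also [16] for Min-UnCut itself. Granting that result, *the factor 3 achieved by roof duality is the best constant for any autarky method, unless NP = co-NP*. This consequence is our only use of these preprints.

### 3.5. Testing Stability

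**Theorem 9.** *Testing stability for rational energies (1) is co-NP complete under polynomial-time many-one reductions. This holds even for zero-field Ising energies on 4-connected grids with polynomially bounded non-negative integer costs.*

The proof is in Appendix E. Zero-field Ising energies on planar graphs can be minimized in polynomial time [1]. For this class, recognizing a local minimum of QPBOI is therefore harder than computing a global minimum, unless P = NP. The reason is that passing from $E$ to $E_{\mathbf x}$ does not preserve zero field.

## 4. Conclusions and Future Work

A labeling of a binary pairwise energy is stable exactly when it minimizes the doubled energy $E_{\mathbf x}$. This identifies the patterns on which all stable labelings are optimal, and gives the exact worst-case ratios for Ising energies.

Two questions remain. We have not determined whether another autarky method can improve the zero-field factor 2. Also, Theorem 2(b) suggests choosing the fixed nodes by approximately minimizing $E_{\mathbf x}$, since any $\mathbf y$ with $E_{\mathbf x}(\mathbf y)<E(\mathbf x)$ specifies a successful operation. We have not tested this rule experimentally.

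## Appendix A: proof of theorem 2

First we verify (4). Consider the contribution of each term to $E(\mathbf x)+E(\mathbf y)-2\hat E(\mathbf x\sqcap\mathbf y)$. It is zero if the labelings differ in at most one argument of the term. If they differ at both ends of $(p,q)$, the definition of $\theta_{pq}(\varnothing,\varnothing)$ shows that it is $\max\{0,\delta_{pq}(\mathbf x,\mathbf y)\}$. Summing gives (4).

From here on we use only (4) and [P1]. For complete labelings $\mathbf x\sqcup\mathbf y=\mathbf x\sqcap\mathbf y$, so these two facts already imply $E_{\mathbf x}\ge E$ and $E_{\mathbf x}(\mathbf x)=E(\mathbf x)$.

Fix $\mathcal S$, and call a partial labeling *admissible* if it equals $\mathbf x$ on $\mathcal S$. Admissible partial labelings are closed under $\sqcap$ and $\sqcup$. Let $\mathbf m$ be the least minimizer of $\hat E$ among them, and put

$$\mathbf z={\rm FUSE}(\mathbf x,\mathbf m),\qquad\mathbf n=\mathbf x\sqcap\mathbf m,\qquad\mathbf r=\mathbf x\sqcap\mathbf z.$$

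There are three possibilities at a node:

| $m_p$ | $z_p$ | $n_p$ | $r_p$ |
|---|---|---|---|
| $x_p$ | $x_p$ | $x_p$ | $x_p$ |
| $\varnothing$ | $x_p$ | $\varnothing$ | $x_p$ |
| a label other than $x_p$ | $m_p$ | $\varnothing$ | $\varnothing$ |

Thus $\mathbf r\sqcap\mathbf m=\mathbf n$ and $\mathbf r\sqcup\mathbf m=\mathbf z$. By [P1],

$$E(\mathbf z)-\hat E(\mathbf x\sqcap\mathbf z)\le\hat E(\mathbf m)-\hat E(\mathbf n).\tag{5}$$

**Part (b)** Let $\mathcal S=\{p\mid x_p=y_p\}$. Outside $\mathcal S$ we have $n_p\in\{x_p,\varnothing\}$ and $y_p\ne x_p$, so $\mathbf n\sqcap\mathbf y=\mathbf x\sqcap\mathbf y$. Since $\mathbf n\sqcup\mathbf y$ is admissible,

$$\hat E(\mathbf n)+E(\mathbf y)\ge\hat E(\mathbf x\sqcap\mathbf y)+\hat E(\mathbf n\sqcup\mathbf y)\ge\hat E(\mathbf x\sqcap\mathbf y)+\hat E(\mathbf m).$$

Hence the right side of (5) is at most $E(\mathbf y)-\hat E(\mathbf x\sqcap\mathbf y)$. By (4), $E_{\mathbf x}(\mathbf z)\le E_{\mathbf x}(\mathbf y)$.

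**Part (a)** If $\mathbf x$ is stable, then $\mathbf z=\mathbf x$ in part (b) for every $\mathbf y$, so $\mathbf x$ minimizes $E_{\mathbf x}$.

Otherwise, choose $\mathcal S$ with $\mathbf z\ne\mathbf x$. The third row of the table occurs, so $\mathbf n$ is obtained from $\mathbf m$ by erasing at least one label. As $\mathbf n$ is admissible and $\mathbf m$ is the least minimizer, $\hat E(\mathbf n)>\hat E(\mathbf m)$. Now (4) and (5) give $E_{\mathbf x}(\mathbf z)<E_{\mathbf x}(\mathbf x)$. □

## Appendix B: proof of theorem 4

Assume $\mathbf x=\mathbf 0$, and write $E(A)$ for the energy of the indicator vector $\mathbf 1_A$.

**(i) ⇒ (ii)** Choose a set $W$ minimizing $E$, minimal under inclusion among such sets, and let $\mathbf y=\mathbf 1_W$. Since $E(\mathbf y)\le E(\mathbf x)$, no hard edge lies inside $W$. By (3), there are numbers $c_p$ such that

$$E(W-B)-E(W)=\sum_{p\in B}c_p+\sum_{(p,q)\subseteq B}b_{pq}\qquad\text{for all }B\subseteq W.\tag{6}$$

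This quantity is positive for non-empty $B$, by the choice of $W$.

Let $\mathbf y^B=\mathbf y\sqcap\mathbf 1_{W-B}$ be the result of erasing the labels of a non-empty set $B\subseteq W$. Let $B_1,\dots,B_j$ be the connected components of $B$ under attractive edges. No $B_i$ contains a repulsive edge, since that edge and an attractive path in $B_i$ would form a trap.

We have $\delta_{pq}(\mathbf y,\mathbf 1_{W-B})=b_{pq}$ for edges inside $B$, and $\delta_{pq}=0$ for all others. Comparing (2) with (4) and using (6), we get

$$2\big[\hat E(\mathbf y^B)-E(\mathbf y)\big]=\sum_{p\in B}c_p+\sum_{(p,q)\subseteq B}\min\{0,b_{pq}\}=\sum_{i=1}^j\big[E(W-B_i)-E(W)\big]>0.\tag{7}$$

Take $\mathcal S=\mathcal V-W$ and any admissible $\mathbf m\ne\mathbf y$. Both $\mathbf m\sqcap\mathbf y$ and $\mathbf m\sqcup\mathbf y$ arise from $\mathbf y$ by erasing labels in $W$, and the former erases at least one. By [P1] and (7), $\hat E(\mathbf m)+E(\mathbf y)>2E(\mathbf y)$. So $\mathbf y$ is the only admissible minimizer, and the operation returns it.

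**(ii) ⇒ (iii)** A stable labeling is optimal by (ii). An optimal labeling $\mathbf x$ minimizes $E_{\mathbf x}$, since $E_{\mathbf x}\ge E$ with equality at $\mathbf x$. It is therefore stable by Theorem 2.

**(iii) ⇒ (i)** Suppose there is a trap, and let $Z$ be a shortest one. It has no chord. Indeed, a chord cannot be hard, and it splits $Z$ into two shorter cycles, one of which has exactly one repulsive edge.

Let $(p,q)$ be the repulsive edge of $Z$. Define

$$E(\mathbf y)=y_py_q-2y_p+2\sum_{(u,v)\in Z-(p,q)}(y_u-y_v)^2+\sum_{(u,v)\notin Z}\pm\,y_uy_v+(|\mathcal E|+3)\sum_{u\notin Z}y_u,$$

with signs given by the pattern. If $\mathbf y$ equals 1 at a node outside $Z$, then $E_{\mathbf 0}(\mathbf y)\ge E(\mathbf y)>0=E(\mathbf 0)$. Every hard edge has an end outside $Z$, so $(E,\mathbf 0)$ fits the pattern. For all remaining $\mathbf y$,

$$E_{\mathbf 0}(\mathbf y)=2\sum_{(u,v)\in Z-(p,q)}(y_u-y_v)^2-2y_p(1-y_q)\ge0,$$

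because $y_p\ne y_q$ forces a disagreement along the path. Thus $\mathbf 0$ is stable by Theorem 2. It is not optimal, since $E(\mathbf 1_Z)=-1$. □

## Appendix C: proof of theorem 6

**Upper bounds** Let $\mathbf y$ minimize $E$, and let $W=\{p\mid x_p\ne y_p\}$. For an edge inside $W$, non-negativity and symmetry give $\delta_{pq}(\mathbf x,\mathbf y)\le2\theta_{pq}(y_p,y_q)$. Hence

$$E_{\mathbf x}(\mathbf y)\le E(\mathbf y)+2\sum_{(p,q)\subseteq W}\theta_{pq}(y_p,y_q)\le3E(\mathbf y).$$

With zero field, every term has the same value at $\mathbf 1-\mathbf y$ as at $\mathbf y$. The first inequality then also holds for $\mathbf 1-\mathbf y$, with $\mathcal V-W$ in place of $W$. The two sums involve disjoint sets of edges, so $E_{\mathbf x}(\mathbf y)+E_{\mathbf x}(\mathbf 1-\mathbf y)\le4E(\mathbf y)$. Both bounds now follow from Theorem 2(b).

**Tightness** Put $F=E_{\mathbf 0}-E(\mathbf 0)$, so that $\mathbf 0$ is stable if and only if $F\ge0$. Let $[\cdot]$ denote an indicator. For $w\ge0$, the two kinds of Ising term contribute to $F$ as follows:

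$$w[y_p\ne y_q]\ \mapsto\ w(y_p+y_q-2y_py_q),\qquad w[y_p=y_q]\ \mapsto\ w(4y_py_q-y_p-y_q).\tag{8}$$

For a node $r$ and two additional nodes $r',r''$, define

$$T_r=3[y_r\ne y_{r'}]+3[y_r\ne y_{r''}]+[y_{r'}=y_{r''}].$$

Its minimum is 1, attained by the constant labelings. When $y_{r'}+y_{r''}=0,1,2$, its contribution to $F$ is $0,2,8$ if $y_r=0$, and $6,2,2$ if $y_r=1$. Therefore

$$T_r\text{ contributes at least }2y_r\text{ to }F.\tag{9}$$

For $E=T_r+2(1-y_r)$, fact (9) gives $F\ge0$. Here $E(\mathbf 0)=3$ and $\min E=1$.

For $E=T_r+T_s+2[y_r=y_s]$ on two disjoint triangles, (8) and (9) give $F\ge8y_ry_s\ge0$. Here $E(\mathbf 0)=4$ and $\min E=2$. □

## Appendix D: proof of theorem 8

Let $(U,D)$ be a graph with weights $w_{uv}$ and Min-UnCut value $\tau$. We construct an Ising energy in which each change made by $M$ certifies a lower bound on the uncut weight in one part of the graph. We then show that a ratio below 3 forces these bounds to add up to a constant fraction of $\tau$.

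The first step distributes $\tau$ over the nodes. For $s\in\{-1,0,1\}^U$ let

$$h(s)=\tfrac12\sum_{(u,v)\in D}w_{uv}|s_u+s_v|.$$

The minimum of $h$ over $\{-1,1\}^U$ is $\tau$.

**Lemma 10.** *There is a rational vector $d\ge0$ of polynomial bit size such that $\sum_ud_u=\tau$ and $\sum_{u:s_u\ne0}d_u\le h(s)$ for all $s\in\{-1,0,1\}^U$.*

*Proof.* Maximize $\sum_ud_u$ subject to $d\ge0$ and the stated inequalities. The value is at most $\tau$. An optimal vertex has polynomial bit size, since the constraint matrix has entries 0 and 1. By LP duality, it remains to show that $\sum_s\mu_sh(s)\ge\tau$ whenever $\mu\ge0$ and $\sum_{s:s_u\ne0}\mu_s\ge1$ for all $u$.

By averaging we may assume $\mu_s=\mu_{-s}$. We round $\mu$ in the manner of Kleinberg and Tardos [10]. Draw vectors $s$ independently with probabilities proportional to $\mu_s$, and let $\sigma_u$ be the first non-zero value drawn at $u$.

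Fix an edge $(u,v)$. Let $a$, $b$ and $c$ be the $\mu$-masses of the vectors with, respectively, $s_u=s_v\ne0$, exactly one of $s_u,s_v$ non-zero, and $s_u=-s_v\ne0$. Then $a+b+c\ge1$. Consider the first draw that is non-zero at $u$ or $v$. If it labels only one end, the other end later receives an independent uniform sign. Thus

$$\Pr[\sigma_u=\sigma_v]=\frac{a+b/2}{a+b+c}\le a+\frac b2=\tfrac12\sum_s\mu_s|s_u+s_v|.$$

Multiplying by $w_{uv}$ and summing gives $\tau\le\mathbb E\,h(\sigma)\le\sum_s\mu_sh(s)$. □

**The energy** Let $\beta=1-\varepsilon/4$, and let $d\ge0$ be any rational vector on $U$. We use the doubled graph familiar from reductions of Min-UnCut to multicut [5]. Its node set $\mathcal V$ has two copies $u^+,u^-$ of each $u\in U$. Each $(u,v)\in D$ gives two *links* $(u^+,v^-)$ and $(u^-,v^+)$ of weight $w_{uv}$. For $A\subseteq\mathcal V$ define:

- ${\rm cut}(A)$, the weight of the links with exactly one end in $A$;
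- ${\rm split}(A)$, the sum of $d_u$ over those $u$ with exactly one copy in $A$;
- ${\rm vol}(A)=\sum_ud_u\,|A\cap\{u^+,u^-\}|$.

Note that ${\rm split}(A)\le{\rm vol}(A)$.

The energy charges each link its weight if its ends disagree, charges $d_u$ if the two copies of $u$ agree, and charges $\beta d_u$ for each copy of $u$ labeled 0. This is an Ising energy. Identifying a labeling with its set of ones, we have

$$E(A)={\rm cut}(A)+\sum_ud_u-{\rm split}(A)+\beta\,{\rm vol}(\mathcal V-A),\tag{10}$$

$$E(A)-E(\mathbf 0)={\rm cut}(A)-{\rm split}(A)-\beta\,{\rm vol}(A).\tag{11}$$

**The certificate** It consists of $d\ge0$ and sets $\mathcal S_1,\dots,\mathcal S_j$ with $j\le|\mathcal V|$. Let $A_i$ be the set of nodes labeled 1 by $M(E[\mathcal S_i\leftarrow\mathbf 0])$, and let $R=\bigcup_iA_i$. The verifier accepts if the sets $A_i$ are disjoint, if

$${\rm cut}(A_i)\ge2\,{\rm split}(A_i)\quad\text{for all }i,\tag{12}$$

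and if $\frac{\varepsilon}{16}{\rm vol}(R)>t$. These checks take polynomial time.

**Soundness** Let $\sigma\in\{-1,1\}^U$ be an optimal bipartition, and let $\Sigma$ contain the copy of each $u$ with sign $\sigma_u$. The two links of an edge $(u,v)$ leave $\Sigma$ exactly when $\sigma_u=\sigma_v$. So ${\rm cut}(\Sigma)=2\tau$.

Fix $A=A_i$. Fusing any subset of $A$ with the output of $M$ gives $A$. The autarky property therefore implies

$$E(A)\le E(B)\quad\text{for all }B\subseteq A.\tag{13}$$

Take $B=A\cap\Sigma$ and $B'=A-\Sigma$, and let $c_i$ be the weight of the links between them. Neither set contains both copies of a node, so

$${\rm split}(B)+{\rm split}(B')={\rm vol}(A),\qquad{\rm cut}(B)+{\rm cut}(B')={\rm cut}(A)+2c_i.$$

Add (13) for $B$ and $B'$, and substitute (11). With (12), this gives

$$2c_i\ge{\rm cut}(A)-2\,{\rm split}(A)+(1-\beta){\rm vol}(A)\ge\tfrac{\varepsilon}{4}{\rm vol}(A).$$

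The links counted by different $c_i$ are distinct, and all of them leave $\Sigma$. Hence $2\tau\ge\sum_ic_i\ge\frac{\varepsilon}{8}{\rm vol}(R)$. If the verifier accepts, then $\tau>t$.

**Completeness** Take $d$ from Lemma 10. Then the inequality in (12) holds for every set $A$. To see this, put $\mathbf y=\mathbf 1_A$ and $s_u=y_{u^+}-y_{u^-}$. Since

$$|y_{u^+}-y_{v^-}|+|y_{u^-}-y_{v^+}|\ge|s_u+s_v|,$$

we have ${\rm cut}(A)\ge2h(s)\ge2\,{\rm split}(A)$.

Choose the sets greedily, starting with $R$ empty. As long as $\mathbf 0$ is not $M$-stable for $E[R\leftarrow\mathbf 0]$, there is a set $\mathcal S_i\supseteq R$ for which $A_i$ is non-empty. This $A_i$ is disjoint from $R$, and we add it to $R$. The process ends after at most $|\mathcal V|$ steps.

At the end, $\mathbf 0$ is $M$-stable for $E[R\leftarrow\mathbf 0]$, which is again an Ising energy. The hypothesis on $M$ gives

$$(3-\tfrac\varepsilon2)\tau=(1+2\beta)\tau=E(\mathbf 0)\le(3-\varepsilon)E(\mathcal V-R).\tag{14}$$

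By (11) and (13) with $B$ empty, ${\rm cut}(A_i)\le2\,{\rm vol}(A_i)$. So ${\rm cut}(R)\le\sum_i{\rm cut}(A_i)\le2\,{\rm vol}(R)$, and (10) yields $E(\mathcal V-R)\le\tau+3\,{\rm vol}(R)$.

Substituting in (14) gives ${\rm vol}(R)\ge\varepsilon\tau/18$. Therefore $\frac{\varepsilon}{16}{\rm vol}(R)\ge\tau/K$, and the verifier accepts whenever $\tau>Kt$. □

## Appendix E: proof of theorem 9

By Theorem 2, a labeling $\mathbf y$ with $E_{\mathbf x}(\mathbf y)<E(\mathbf x)$ certifies instability. So the problem is in co-NP.

For hardness, take a graph $(U,D)$ and an integer $0\le\ell\le|U|$. We construct an energy for which $\mathbf 0$ is unstable exactly when the graph has an independent set of size greater than $\ell$. With one extra variable $y_s$, put

$$P_0(\mathbf y)=\ell y_s-\sum_{u\in U}y_sy_u+\sum_{(u,v)\in D}y_uy_v.$$

The maximum over $A\subseteq U$ of $|A|$ minus the number of edges inside $A$ is the independence number. Thus $P_0$ takes a negative value exactly when the required independent set exists. Also $P_0(\mathbf 0)=0$.

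**Removing crossings** Draw the interaction graph of $P_0$ with polynomially many crossings, each involving two edges. Around each crossing place four new variables $a,b,a',b'$ in cyclic order, with $a,a'$ on one edge and $b,b'$ on the other. Replace the crossing by the penalty

$$(a+b+c-2g_1)^2+(a'+b+c-2g_2)^2+(a+b'+c-2g_3)^2,$$

where $c,g_1,g_2,g_3$ are further binary variables. This is a quadratic form of the classical crossover built from three parity gates (see [15]). The penalty can be made zero if and only if $a'=a$ and $b'=b$. Its interaction graph is planar: put $c$ at the crossing and each $g_i$ inside the triangle of the other three variables of its square.

A crossed edge $(u,v)$ is now broken into pieces, which we order from $u$ to $v$. On each piece except the last, put the squared difference of its two end variables as a penalty. On the last piece put the original product, with $y_u$ replaced by the variable at the start of that piece.

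Multiply all penalties by an integer exceeding the sum of the absolute coefficients of $P_0$. The resulting quadratic polynomial $P_1$ has a planar interaction graph and $P_1(\mathbf 0)=0$. It is positive whenever a penalty is non-zero. Every labeling of the original variables extends to one with zero penalties, and on such extensions $P_1=P_0$. Hence $P_1$ takes a negative value if and only if $P_0$ does.

**Removing unary terms** We build a zero-field Ising energy $E$ and track $F=E_{\mathbf 0}-E(\mathbf 0)$ using (8). Write $P_1$ in multilinear form. For each product $\gamma y_py_q$, add the term $\gamma[y_p=y_q]$ if $\gamma>0$, and $2|\gamma|[y_p\ne y_q]$ if $\gamma<0$. At this stage $F=4P_1-\sum_ph_py_p$ for some integers $h_p$.

For each $p$ with $h_p\ne0$, introduce three new nodes $r,r',r''$. Add $|h_p|T_r$, with $T_r$ as in Appendix C. Also add $h_p[y_p\ne y_r]$ if $h_p>0$, and $|h_p|[y_p=y_r]$ if $h_p<0$.

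The edge $(p,r)$ contributes $h_py_p$ to $F$ when $y_r=0$, and at least $-|h_p|\ge h_py_p-2|h_p|$ when $y_r=1$. By (9), the new terms together contribute at least $h_py_p$, with equality when the three new nodes are labeled 0. So minimizing $F$ over all new nodes gives exactly $4P_1$. The graph is still planar.

**Embedding in a grid** A planar graph with $N$ nodes is a minor of an $O(N)\times O(N)$ grid. The disjoint connected sets representing its nodes can be found in polynomial time from a visibility representation [20].

Put each pairwise term on one grid edge between the two corresponding sets. On the edges inside each set put $L[y_p\ne y_q]$, where $L$ is one more than the total weight of the other terms. Give all remaining grid edges zero cost.

By (8), a term of weight $w$ contributes at least $-w$ to $F$. So $F$ can be negative only on labelings that are constant on each set, and on these its value is as before.

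All costs are polynomially bounded integers. By Theorem 2, $\mathbf 0$ is unstable for the grid energy if and only if $(U,D)$ has an independent set of size greater than $\ell$. □
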